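\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\1}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\mf}{\mathfrak m}
\newcommand{\mhat}{\widehat{\mathfrak m}}
\newcommand{\Mn}{\mathcal M_n}
\newcommand{\Fc}{\mathcal F}
\newcommand{\ft}{\widetilde f}
\newcommand{\Ihat}{\widehat I}
\newcommand{\eps}{\varepsilon}
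\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\title[Private spectral density estimation without chaining]{Adaptive spectral density estimation under local differential privacy without chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2010]{62G05 (primary), 62M10 (secondary)}
\keywords{Differential privacy, spectral density, model selection, oracle inequality, decoupling}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Kroll's oracle inequality for spectral density estimation from truncated and Laplace perturbed data. One decoupling identity reduces the fluctuation of the private periodogram to a conditionally Gaussian vector. No nets, chaining or inequalities of Hanson--Wright type are used, and no sup-norm condition on the models is needed. We also determine how large the constant in Kroll's penalty has to be. A numerical constant suffices for the usual model weights, and an example shows that it does not suffice for arbitrary weights.
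\end{abstract}
\maketitle

\section{Introduction}

Consider a stationary Gaussian time series $(X_t)_{t\in\Z}$ with unknown mean $\mu$, autocovariances $\gamma_k$ and spectral density
\[
 f(\omega)=\frac1{2\pi}\sum_{k\in\Z}\gamma_ke^{-\ii k\omega},\qquad \omega\in[-\pi,\pi].
\]
Under local differential privacy, each of $X_1,\dots,X_n$ is randomized by its owner, and $f$ has to be recovered from the released values $Z_1,\dots,Z_n$. As in \cite{Com01,Kro20}, we work under the following condition.

\begin{assumption}\label{ass:gamma}
$\sum_{k}|\gamma_k|<\infty$ and $M_1:=\sum_k|k|\gamma_k^2<\infty$.
\end{assumption}

The problem was introduced by Kroll \cite{Kro20}, who carried Comte's model selection procedure \cite{Com01} over to private data. Since then, Issartel and Roueff \cite{IR26} have found the minimax rate over Sobolev classes of known smoothness, using another privacy mechanism. Interactive mechanisms are studied in \cite{BKK26} and in \cite{ILR26}, where they are shown not to improve that rate. Our subject is the main result of \cite{Kro20}, the oracle inequality in its Theorem~4.4, for which we know of no argument other than Kroll's. All our comments refer to the arXiv version of October 2020. We have not consulted the journal version \cite{Kro24}.

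\subsection*{The argument of \cite{Kro20} in a nutshell}
The periodogram of the private data is projected onto finite-dimensional spaces $S_\mf$, and a penalized contrast selects one projection $\ft$. The oracle inequality bounds the risk of $\ft$ by the best trade-off between squared bias and penalty. The difficulty is to control the fluctuation of the periodogram on all the spaces at once. In \cite{Kro20} this fluctuation is split into a Gaussian, a Laplace and a mixed quadratic form. Their tails are bounded by the Hanson--Wright inequality \cite{RV13} and its sub-exponential extension \cite{GSS19}. Each form then goes through its own chaining argument, along nets that approximate in $L^2$ and $L^\infty$ simultaneously.

\subsection*{Contributions of the paper}
We treat the fluctuation in one piece. Up to a remainder that can be computed directly, it is a conditional expectation of
\[
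 \eta=\Real\bigl(d_P\overline{d_Q}\bigr),
\]
where $d_P$ and $d_Q$ are the Fourier transforms of two decoupled samples. A Laplace variable is a normal variable with exponentially distributed variance, so $\eta$ is conditionally Gaussian. Its squared norm on a subspace is then a weighted $\chi^2$-variable, whose moment generating function is explicit. It remains to bound the largest eigenvalue of the conditional covariance. This single quantity does not depend on the models, and an induction on moments handles it.

The result is Theorem~\ref{thm:main}, whose proof quotes no concentration inequality. It needs neither the sup-norm condition nor the bound on the dimensions imposed in \cite{Kro20}. Kroll's inequality follows in Corollary~\ref{cor:kroll}, even without its remainder term.

Read literally, the statement in \cite{Kro20} needs two corrections. First, a factor $1/(2\pi)$ is missing from the bias correction (Remark~\ref{rem:2pi}). Second, the ``large enough'' constant in the penalty cannot be independent of the model weights. We prove the inequality for all weights, with an explicit threshold for this constant, and Proposition~\ref{prop:lower} shows that the order of the threshold cannot be lowered in general. For the usual weights the threshold is numerical. Gaussianity is not repeated in the statement of \cite[Theorem~4.4]{Kro20}, but it is assumed there too (see Remark~3.4 and Section~6 of that paper).

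The ingredients of our proof are classical. We combine decoupling by random selectors with Gaussian decoupling by rotation; see \cite{dlPG99} and \cite[Chapter~6]{Ver18}. Together with chaining, decoupling is applied to suprema of quadratic forms in \cite{KMR14,DSUW24}. The mixture representation of the Laplace law is in \cite{AM74}. The final comparison of models is the usual one from Gaussian model selection \cite{BM01}; see \cite{CDM20} for correlated noise. The eigenvalue bound is a moment form of the matrix Chernoff inequality \cite{AW02,Tro12}, which we prove directly.

\subsection*{Notation}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([-\pi,\pi])$, and $\Pi_H$ for the orthogonal projection onto a subspace $H$ of real functions. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. For a random variable $W$, put $\|W\|_p=(\Eb|W|^p)^{1/p}$. For $x\in\R^n$ with average $\bar x$, put
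\[
 d_x(\omega)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^n(x_t-\bar x)e^{-\ii t\omega},\qquad I^x=|d_x|^2 .
\]
The letter $C$ stands for numerical constants, not necessarily the same each time.

\subsection*{Organization of the paper}
Section~\ref{s:privacy} recalls the privacy mechanism, Section~\ref{s:adaptive} states the results, and Section~\ref{s:summary} concludes. The results are proved in Appendix~\ref{app:proofs}, using one concentration bound (Appendix~\ref{app:conc}) that rests on two elementary lemmas (Appendix~\ref{app:aux}).

\section{Privacy}\label{s:privacy}

Fix a privacy level $\alpha>0$ and a threshold $\tau_n>0$. In the mechanism of \cite{Kro20}, the $t$-th data holder releases
\[
 Z_t=\bigl((X_t\wedge\tau_n)\vee(-\tau_n)\bigr)+\xi_t .
\]
The $\xi_t$ are i.i.d., independent of $X$, and have the Laplace density $e^{-|z|/b}/(2b)$ with
\[
 b=2\tau_n/\alpha .
\]
Changing $X_t$ changes the conditional density of $Z_t$ by a factor of at most $e^{2\tau_n/b}=e^\alpha$, so the mechanism is $\alpha$-differentially private. The noise has variance $2b^2$ and hence spectral density $b^2/\pi$. The corrected periodogram is therefore
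\begin{equation}\label{eq:Ihat}
 \Ihat=I^Z-b^2/\pi .
\end{equation}

\begin{remark}\label{rem:2pi}
Section~3 of \cite{Kro20} subtracts the variance $8\tau_n^2/\alpha^2=2b^2$ instead, which would leave a bias of order $b^2$. The simulations in Section~5 of that paper subtract $2b^2$ from the empirical covariance at lag zero, and this is exactly \eqref{eq:Ihat}.
\end{remark}

\section{Risk bound for the adaptive estimator}\label{s:adaptive}

We impose a single condition on the collection $\Mn$ of models.

\begin{assumption}\label{ass:models}
Each $S_\mf$, $\mf\in\Mn$, is a subspace of real functions in $L^2([-\pi,\pi])$ of dimension $1\le D_\mf<\infty$. There are weights $L_\mf>0$ with $\sum_{\mf\in\Mn}e^{-L_\mf D_\mf}\le C_L<\infty$.
\end{assumption}

Put $f_\mf=\Pi_{S_\mf}f$ and $\widehat f_\mf=\Pi_{S_\mf}\Ihat$. The latter minimizes the contrast $\Upsilon(u)=\|u\|^2-2\langle\Ihat,u\rangle$ over $S_\mf$. The adaptive estimator is
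\[
 \ft=\widehat f_{\mhat},\qquad \mhat\in\argmin_{\mf\in\Mn}\bigl\{\Upsilon(\widehat f_\mf)+\pen(\mf)\bigr\}.
\]
Under \eqref{eq:pen} below the minimum is attained, because $\Upsilon\ge-\|\Ihat\|^2$ and only finitely many models have a penalty below any given level. Let $\nu>0$ be an upper bound for the variance $\gamma_0$, and set
\[
 K=\|f\|_\infty+b^2 .
\]

\begin{theorem}\label{thm:main}
There is a numerical constant $\kappa\ge1$ with the following property. Let $X$ be Gaussian, let Assumptions~\ref{ass:gamma} and~\ref{ass:models} hold, and let $n\ge3$, $\alpha>0$ and $\tau_n^2\ge\max\{56\nu\log n,\,4\mu^2\}$. If
\begin{equation}\label{eq:pen}
 \pen(\mf)\ge\kappa K^2\,\frac{(1+L_\mf)D_\mf\log n}{n}\qquad\text{for all }\mf\in\Mn,
\end{equation}
then
\[
 \Eb\|\ft-f\|^2\le\inf_{\mf\in\Mn}\bigl[3\|f-f_\mf\|^2+4\pen(\mf)\bigr]+C\,\frac{(1+C_L)K^2+M_1}{n}.
\]
\end{theorem}

The penalty of \cite{Kro20} is the case $a=1$ of
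\begin{equation}\label{eq:penK}
 \pen(\mf)=c\,\Lambda\,\frac{D_\mf}{n}\bigl(L_\mf^4+L_\mf+\log^an\bigr),\qquad
 \Lambda=(1+\|f\|_\infty)^2\max\Bigl\{1,\frac{\tau_n^4}{\alpha^4}\Bigr\},
\end{equation}
with a sufficiently large constant $c$. How large $c$ must be is governed by
\begin{equation}\label{eq:theta}
 \theta:=\sup_{\mf\in\Mn}\frac{(1+L_\mf)\log n}{L_\mf^4+L_\mf+\log n}
 \le1+\sup_{\mf\in\Mn}\min\Bigl\{L_\mf,\frac{\log n}{L_\mf^3}\Bigr\}.
\end{equation}

\begin{corollary}[Theorem~4.4 of \cite{Kro20}]\label{cor:kroll}
Let $X$ be Gaussian, let Assumptions~\ref{ass:gamma} and~\ref{ass:models} hold, and let $\tau_n^2=56\nu\log n$. Use the penalty \eqref{eq:penK} with $a=1$ and $c\ge16\kappa\theta$. Then, for all $\alpha>0$ and all $n$ with $\tau_n\ge2|\mu|$ and $\log n\ge1+C_L+M_1$,
\begin{equation}\label{eq:oracle}
 \Eb\|\ft-f\|^2\le C\inf_{\mf\in\Mn}\bigl[\|f-f_\mf\|^2+\pen(\mf)\bigr].
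\end{equation}
The same holds with $a\ge4/3$ and $c\ge32\kappa$, whatever the weights.
\end{corollary}

\begin{remark}
The inequality in \cite{Kro20} is also asserted for sufficiently large $n$. It is \eqref{eq:oracle} with an additional term of order $\max\{1/n,\tau_n^4/(n^3\alpha^4)\}$ on the right. By \eqref{eq:theta}, $\theta$ is bounded for the two usual kinds of weights: bounded ones for regular collections, and weights of order $\log n$ for irregular collections. For example, $\theta\le2$ if $L_\mf=1$ or $L_\mf=\log n$.
\end{remark}

\subsection*{Lower bound}
The next result, which is not used for the upper bounds, shows that $\theta$ cannot be removed from Corollary~\ref{cor:kroll}. Its models also meet the further requirements of \cite{Kro20}: they consist of even functions, have dimension at most $n$, and have orthonormal bases $(\varphi_i)$ with
\begin{equation}\label{eq:rbar}
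 \Bigl\|\sum_i\beta_i\varphi_i\Bigr\|_\infty\le C_{\bar r}\sqrt n\,\max_i|\beta_i|\qquad\text{for all }\beta .
\end{equation}

\begin{proposition}\label{prop:lower}
Let $X$ be standard Gaussian white noise, fix $\alpha>0$, and let $\tau_n^2=56\log n$ and $1\le L_n\le\log n$. For all large $n$ there is a collection that meets these requirements and Assumption~\ref{ass:models}, with $C_{\bar r}=2$, $C_L=8$ and $L_\mf=L_n$, and has the following properties. All models contain $f$ and have the same dimension $D\le3\log(n)/L_n$. For every penalty that is constant on the collection,
\[
 \Eb\|\ft-f\|^2\ge\frac{b^4\log^2n}{200\,n}.
\]
\end{proposition}

\begin{remark}
In this example the bias vanishes, $\Lambda\le b^4$ for large $n$, and the additional term of \cite{Kro20} is $O(1/n)$. For $a=1$ the penalty \eqref{eq:penK} is at most $6(c/\theta)b^4\log^2(n)/n$. The oracle inequality therefore forces $c$ to be at least of order $\theta$, and $\theta\to\infty$ for $L_n=\log^{1/4}n$. So \cite[Theorem~4.4]{Kro20} is false if $c$ is required to be independent of the weights. More generally, for $1\le a<4/3$ and $L_n=\log^{a/4}n$ the penalty is at most $9cb^4\log^{1+3a/4}(n)/n$. Hence the exponent $4/3$ in Corollary~\ref{cor:kroll} is the smallest possible.

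The discrepancy can be traced to Appendix~C.1 of \cite{Kro20}. There, a net point within distance $\delta_0$ of an arbitrary element of the unit ball is taken to have norm at most $\delta_0$.
\end{remark}

\section{Summary and outlook}\label{s:summary}

After decoupling, model selection for the private periodogram becomes Gaussian model selection with a noise variance of order at most $K^2\log(n)/n$ in every direction. This gives the oracle inequality for arbitrary finite-dimensional models, with a penalty whose order cannot be reduced in that generality. As in \cite{Kro20}, the procedure needs upper bounds for $\gamma_0$ and $\|f\|_\infty$. Our argument uses the Gaussianity of $X$ both to decouple and to condition, so other time series would require a further idea.

\appendix

\section{Proofs of Section~\ref{s:adaptive}}\label{app:proofs}

The map $x\mapsto d_x$ is linear and vanishes on constant vectors. Put $h(\omega)=n^{-1}\sum_{t=1}^ne^{-\ii t\omega}$, so that $|h|\le1$ and $\|h\|^2=2\pi/n$. We shall use
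\begin{equation}\label{eq:basic}
 \|d_x\|^2\le|x|^2/n,\qquad I^{e_t}\le1/n,\qquad \|I^x\|^2\le|x|^4/n .
\end{equation}
The first bound follows from Parseval's identity, and the second from $d_{e_t}(\omega)=(2\pi n)^{-1/2}(e^{-\ii t\omega}-h(\omega))$. By Cauchy--Schwarz the second gives $I^x\le|x|^2$, which together with the first gives the third.

\subsection{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Decoupling}
Let $U=(X_t-\mu)_{t\le n}$. Take a copy $U'$ of $U$ and a vector $\eps$ of i.i.d.\ symmetric signs such that $U,U',\xi,\eps$ are independent. With products of vectors taken coordinatewise, set $Y=U+\xi$, $Y^*=U'+\eps\xi$ and
\begin{equation}\label{eq:PQ}
 P=Y+Y^*=U+U'+(1+\eps)\xi,\qquad Q=Y-Y^*=U-U'+(1-\eps)\xi .
\end{equation}
Define
\begin{equation}\label{eq:eta}
 \eta=\Real\bigl(d_P\overline{d_Q}\bigr)=I^Y-I^{Y^*},\qquad
 \zeta=\Eb[\eta\mid U,\xi]=I^Y-\Eb I^U-\sum_t\xi_t^2I^{e_t}.
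\end{equation}
Put $g=f+b^2/\pi$, the spectral density of $X+\xi$. Since $\Eb I^Y=\Eb I^U+2b^2\sum_tI^{e_t}$, we have $\Ihat-f=\zeta+\rho$ with
\[
 \rho=(I^Z-I^Y)+(\Eb I^Y-g)+\sum_t(\xi_t^2-2b^2)I^{e_t}.
\]

\subsubsection*{Bound for the remainder}
We show, term by term, that
\begin{equation}\label{eq:rho}
 \Eb\|\rho\|^2\le C(K^2+M_1)/n .
\end{equation}
The first two estimates are routine and have counterparts in \cite{Kro20,Com01}.

The first term vanishes on the event $\Omega=\{\max_{t\le n}|X_t|\le\tau_n\}$. As $|\mu|\le\tau_n/2$, we have $\Pb(\Omega^c)\le2ne^{-\tau_n^2/(8\nu)}\le2n^{-6}$. Truncation does not increase the distance to $\mu$, so both $(Z_t-\mu)_{t\le n}$ and $Y$ have length at most $|U|+|\xi|$. Minkowski's inequality and $\gamma_0\le2\pi\|f\|_\infty$ give $\Eb(|U|+|\xi|)^8\le Cn^4K^4$. By \eqref{eq:basic} and Cauchy--Schwarz,
\[
 \Eb\|I^Z-I^Y\|^2\le\frac4n\,\Eb\bigl[(|U|+|\xi|)^4\1_{\Omega^c}\bigr]\le CK^2/n^2 .
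\]

For the second term let $J(\omega)=(2\pi n)^{-1/2}\sum_tY_te^{-\ii t\omega}$. Then $\Eb|J|^2$ is the $n$-th Fej\'er mean of $g$. Hence $\Eb|J|^2\le\|g\|_\infty\le K$, and
\[
 \bigl\|\Eb|J|^2-g\bigr\|^2=\frac1{2\pi}\sum_k\min\{1,|k|/n\}^2\gamma_k^2\le M_1/n .
\]
Since $d_Y=J-J(0)h$, we also have $\bigl|\Eb I^Y-\Eb|J|^2\bigr|\le3K|h|$, and $\|3Kh\|^2=18\pi K^2/n$.

The third term is a sum of independent centred functions. Its expected squared norm is $20b^4\sum_t\|I^{e_t}\|^2\le40\pi b^4/n$, by the second bound in \eqref{eq:basic}. This proves \eqref{eq:rho}.

\subsubsection*{Comparison of models}
Let $s=C_0K^2\log(n)/n$ be as in Proposition~\ref{prop:conc}, and take $\kappa=32C_0$. Then \eqref{eq:pen} reads $\pen(\mf)\ge32s(1+L_\mf)D_\mf$. Fix $\mf\in\Mn$ and put
\[
 \Delta=\sup_{\mf'\in\Mn}\Bigl(\|\Pi_{S_\mf+S_{\mf'}}\zeta\|^2-4s\bigl(D_\mf+D_{\mf'}+L_{\mf'}D_{\mf'}\bigr)\Bigr)_+ .
\]
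Proposition~\ref{prop:conc} gives $\Eb\Delta\le C(1+C_L)K^2/n$.

Let $u=\ft-f_\mf\in S_\mf+S_{\mhat}$. The inequality $\Upsilon(\ft)+\pen(\mhat)\le\Upsilon(f_\mf)+\pen(\mf)$ can be written as
\[
 \|\ft-f\|^2\le\|f-f_\mf\|^2+2\langle\zeta+\rho,u\rangle+\pen(\mf)-\pen(\mhat).
\]
Moreover,
\begin{align*}
 2\langle\zeta+\rho,u\rangle&\le\tfrac14\|u\|^2+8\|\Pi_{S_\mf+S_{\mhat}}\zeta\|^2+8\|\rho\|^2\\
 &\le\tfrac12\|\ft-f\|^2+\tfrac12\|f-f_\mf\|^2+8\Delta+\pen(\mf)+\pen(\mhat)+8\|\rho\|^2 .
\end{align*}
Therefore $\|\ft-f\|^2\le3\|f-f_\mf\|^2+4\pen(\mf)+16\Delta+16\|\rho\|^2$. Take expectations, use \eqref{eq:rho}, and minimize over $\mf$. \qed

\subsection{Proof of Corollary~\ref{cor:kroll}}
We have $K^2\le16\Lambda$ and $\Lambda\ge1$. In both cases
\[
 \pen(\mf)\ge16\kappa\Lambda(1+L_\mf)D_\mf\log(n)/n .
\]
For $a=1$ this is the definition of $\theta$. For $a\ge4/3$ it follows from Young's inequality $L\log n\le\frac14L^4+\frac34\log^{4/3}n$. So Theorem~\ref{thm:main} applies. Its last term is at most $C\Lambda(1+C_L+M_1)/n\le C\Lambda\log(n)/n$, which is at most $C\pen(\mf)$ for every $\mf$. \qed

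\subsection{Proof of Proposition~\ref{prop:lower}}
Cut $[0,\pi]$ into $8n$ equal intervals, and let $B_j$ be the union of the $j$-th interval and its reflection at zero. Each $B_j$ has measure $\pi/(4n)$. Put $D=1+\lceil\log(n)/L_n\rceil$. For $1\le j\le8n$, let $S_j$ be spanned by the constants and the indicators of $B_j,\dots,B_{j+D-2}$, with indices modulo $8n$. The normalized indicators of these $D-1$ sets and of the complement of their union form an orthonormal basis satisfying \eqref{eq:rbar} with $C_{\bar r}=2$. Also $8ne^{-L_nD}\le8$.

Every $S_j$ contains $f\equiv1/(2\pi)$, so
\[
 \Upsilon(\widehat f_j)=-\|f\|^2-2\langle f,\Ihat-f\rangle-\|\widehat f_j-f\|^2 .
\]
A constant penalty thus selects the model with the \emph{largest} loss $\|\widehat f_j-f\|^2=\|\Pi_{S_j}(I^Z-g)\|^2$, where $g\equiv1/(2\pi)+b^2/\pi$. Now $I^Z$ is an even trigonometric polynomial of degree less than $n$. Bernstein's inequality $\|(I^Z)'\|_\infty\le n\|I^Z\|_\infty$ shows that $I^Z\ge\|I^Z\|_\infty/2$ on some $B_j$. Projecting onto the indicator of that set gives
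\begin{equation}\label{eq:loss}
 \|\ft-f\|^2\ge\frac\pi{4n}\Bigl(\frac12\|I^Z\|_\infty-g\Bigr)_+^2 .
\end{equation}

We use the following theorem of Davis and Mikosch \cite{DM99}. If $W_1,W_2,\dots$ are i.i.d.\ with mean zero, variance one and a finite moment of some order larger than two, and $q=\lfloor(n-1)/2\rfloor$, then $\max_{1\le k\le q}2\pi I^W(2\pi k/n)-\log q$ converges in distribution to the Gumbel law. Apply this to $\xi/(\sqrt2\,b)$ and to $X$. Over these frequencies, the maximum of $I^\xi$ is $(1+o_{\Pb}(1))\,b^2\log(n)/\pi$ and that of $I^X$ is $O_{\Pb}(\log n)$. On $\Omega$ we have $d_Z=d_X+d_\xi$, and $b\to\infty$. Hence $\|I^Z\|_\infty\ge b^2\log(n)/4$ with probability tending to one. On that event and for large $n$, the right-hand side of \eqref{eq:loss} is at least $\pi b^4\log^2(n)/(400n)$. The claim follows. \qed

\section{A concentration result for the proof of Theorem~\ref{thm:main}}\label{app:conc}

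\begin{proposition}\label{prop:conc}
Let $n\ge3$ and let $\zeta$ be as in \eqref{eq:eta}. There is a numerical constant $C_0\ge1$ such that the following holds with $s=C_0K^2\log(n)/n$. For any countable family of subspaces $H_j$ of dimensions $1\le N_j<\infty$ and any numbers $x_j\ge0$,
\[
 \Eb\sup_j\bigl(\|\Pi_{H_j}\zeta\|^2-4s(N_j+x_j)\bigr)_+\le\frac{CK^2}n\Bigl(1+\sum_je^{-x_j}\Bigr).
\]
\end{proposition}

\begin{proof}
The supremum is a convex function of $\zeta=\Eb[\eta\mid U,\xi]$. By Jensen's inequality it suffices to prove the bound for $\eta$. Put $p=\lceil\log n\rceil$.

\smallskip
\emph{Step 1: $\eta$ is conditionally Gaussian.}
The Gaussian vectors $U+U'$ and $U-U'$ are independent. Given $\eps$, the vectors $P$ and $Q$ in \eqref{eq:PQ} involve disjoint sets of the $\xi_t$. We may therefore replace $\xi$ in $Q$ by an independent copy $\xi'$ without changing the law of $\eta$. Write
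\[
 \xi_t=b\sqrt{2V_t}\,G_t,\qquad\xi'_t=b\sqrt{2V'_t}\,G'_t,
\]
with $V_t,V_t'$ standard exponential and $G_t,G_t'$ standard normal, all independent. This is legitimate because both sides have characteristic function $z\mapsto(1+b^2z^2)^{-1}$.

The covariance matrix of $U$ has norm at most $2\pi\|f\|_\infty$. Consequently, in the positive semidefinite order:
\begin{itemize}
\item given $(\eps,V)$, the vector $P$ is centred Gaussian with covariance at most $4\pi K\diag(1+V_t)$;
\item given $\Fc=\sigma(\eps,P,V')$, the vector $Q$ is centred Gaussian with covariance at most $4\pi K\diag(1+V'_t)$.
\end{itemize}
Now $\eta=\sum_tQ_tc_t$, where $c_t=\Real(d_P\overline{d_{e_t}})$ depends on $P$ only. Given $\Fc$, it is thus a centred Gaussian vector in a space of dimension at most $n$, and
\begin{equation}\label{eq:cov}
 \Eb[\langle\eta,u\rangle^2\mid\Fc]\le4\pi K\sum_t(1+V_t')\langle c_t,u\rangle^2 .
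\end{equation}
Let $\lambda$ be the largest eigenvalue of its conditional covariance, that is, the supremum of the left-hand side over $\|u\|=1$.

\smallskip
\emph{Step 2: the functions $c_t$.}
Put $\omega_k=\pi k/n$ and
\[
 R=\frac1n\max_{1\le k\le2n}I^P(\omega_k),\qquad r=\frac{|P|^2}{n^2}.
\]
The rectangle rule on the points $\omega_k$ is exact for trigonometric polynomials of degree less than $2n$. Applying it to $I^PI^x$ and to $I^x$ gives $\|d_Pd_x\|^2\le nR\|d_x\|^2\le R|x|^2$. Since $\sum_t\langle c_t,u\rangle^2=\sup_{|x|=1}\langle\Real(d_P\overline{d_x}),u\rangle^2$, Cauchy--Schwarz and \eqref{eq:basic} yield
\begin{equation}\label{eq:ct}
 \|c_t\|^2\le r,\qquad\sum_t\langle c_t,u\rangle^2\le R\|u\|^2,\qquad\sum_t\langle c_t,u\rangle^2\le\frac1n\int_{-\pi}^\pi u^2I^P .
\end{equation}

The average $\bar V$ is gamma distributed, with $\Eb\bar V^p=\prod_{i=0}^{p-1}(1+i/n)\le2^p$. Also $\|\max_tV_t\|_p\le(n\,p!)^{1/p}\le ep$. By Step~1 and \eqref{eq:basic},
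\begin{equation}\label{eq:IP}
 \Eb[I^P(\omega)\mid\eps,V]\le4\pi K(1+\bar V).
\end{equation}
Apply Lemma~\ref{l:gauss}(a), given $(\eps,V)$, to $d_P(\omega)\in\mathbb C=\R^2$ and to $P\in\R^n$. This gives
\[
 \|I^P(\omega)\|_p\le CKp,\qquad
 \bigl\||P|^2\bigr\|_p\le CK\bigl\|n(1+\bar V)+p(1+\max_tV_t)\bigr\|_p\le CKn .
\]
The maximum over $2n$ frequencies costs a factor $(2n)^{1/p}\le2e$. Hence
\begin{equation}\label{eq:Rr}
 \|R+pr\|_p\le CKp/n .
\end{equation}

\smallskip
\emph{Step 3: the covariance of $\eta$.}
Recall that $V'$ is independent of $P$. By \eqref{eq:cov}, the last bound in \eqref{eq:ct}, and \eqref{eq:IP},
\begin{equation}\label{eq:var}
 \Eb\langle\eta,u\rangle^2\le CK^2/n\qquad\text{for every fixed $u$ with }\|u\|=1 .
\end{equation}
By \eqref{eq:cov}, the first two bounds in \eqref{eq:ct}, Lemma~\ref{l:matrix} applied given $P$, and \eqref{eq:Rr},
\[
 \|\lambda\|_p\le4\pi K\bigl(\|R\|_p+n^{1/p}\|R+pr\|_p\bigr)\le CK^2\log(n)/n .
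\]
Choose $C_0\ge1$ such that the last expression is at most $e^{-2}s$.

\smallskip
\emph{Step 4: conclusion.}
On the event $\{\lambda\le s\}\in\Fc$, bound the supremum by the sum and apply Lemma~\ref{l:gauss}(b) to $\Pi_{H_j}\eta$ given $\Fc$. By \eqref{eq:var}, this event contributes at most
\[
 \sum_j2e^{-x_j}\,\frac{\Eb\|\Pi_{H_j}\eta\|^2}{N_j}\le\frac{CK^2}n\sum_je^{-x_j}.
\]
On $\{\lambda>s\}$, bound the supremum by $\|\eta\|^2$. Since $\Eb[\|\eta\|^2\mid\Fc]\le n\lambda$, this event contributes at most
\[
 n\,\Eb[\lambda\1_{\{\lambda>s\}}]\le ns\,\Eb(\lambda/s)^p\le nse^{-2p}\le s/n\le CK^2/n .\qedhere
\]
\end{proof}

\section{Auxiliary results}\label{app:aux}

The first lemma is the usual Chernoff argument for weighted $\chi^2$-variables.

\begin{lemma}\label{l:gauss}
Let $G$ be a centred Gaussian vector in $\R^N$ whose covariance has all eigenvalues at most $s>0$. For integers $p\ge1$ and real $x\ge0$,
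\begin{enumerate}
\item[(a)] $\bigl\||G|^2\bigr\|_p\le2\,\Eb|G|^2+4sp$;
\item[(b)] $\Eb\bigl(|G|^2-4s(N+x)\bigr)_+\le2e^{-x}\,\Eb|G|^2/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues, $W=|G|^2/(4s)$ and $T=\Eb|G|^2/(2s)\le N/2$. Since $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$,
\[
 \Eb e^W=\prod_i\Bigl(1-\frac{\lambda_i}{2s}\Bigr)^{-1/2}\le e^T .
\]
Thus $\Pb(W>T+y)\le e^{-y}$, so $\|W\|_p\le T+(p!)^{1/p}\le T+p$. This is (a). For (b), use $(w-y)_+\le e^{-y}(e^w-1)$, valid for $w,y\ge0$, to get
\[
 \Eb(W-N-x)_+\le e^{-N-x}\,Te^T\le Te^{-x}e^{-N/2}\le Te^{-x}/N .\qedhere
\]
\end{proof}

Bounds like the next one follow from the matrix Laplace transform method \cite{Tro12}. For exponential weights a recursion on trace moments suffices, in the spirit of the proof of the matrix Khintchine inequality in \cite{Tro15}.

\begin{lemma}\label{l:matrix}
Let $c_1,\dots,c_n$ be vectors in a real Hilbert space with $\|c_t\|^2\le r$ and $\sum_t\langle c_t,u\rangle^2\le R\|u\|^2$ for all $u$. Let $V_1,\dots,V_n$ be independent standard exponential variables. For every integer $p\ge1$,
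\[
 \Eb\Bigl(\sup_{\|u\|=1}\sum_tV_t\langle c_t,u\rangle^2\Bigr)^p\le n(R+pr)^p .
\]
\end{lemma}

\begin{proof}
We may assume $r,R>0$ and work in the span of the $c_t$, which has dimension at most $n$. Put $A=\sum_tV_tc_tc_t^\top$. Let $\Gamma$ be a gamma variable with shape $R/r$ and scale $r$. It suffices to show, for all $k\ge0$, that
\begin{equation}\label{eq:ind}
 \Eb\tr A^k\le n\,\Eb\Gamma^k=n\prod_{i=0}^{k-1}(R+ir).
\end{equation}

We first note that for $v\ge0$ and $\|c\|^2\le r$,
\begin{equation}\label{eq:words}
 c^\top(A+vcc^\top)^kc\le c^\top(A+vr\,\mathrm{Id})^kc .
\end{equation}
Indeed, expand the left-hand side. Each of the $\binom kj$ terms of degree $j$ in $v$ has the form $v^j\prod_{i=0}^jc^\top A^{k_i}c$ with $\sum_ik_i=k-j$. For $c\ne0$, the numbers $c^\top A^lc/\|c\|^2$ are the moments of a probability measure on $[0,\infty)$. By Jensen's inequality the term is therefore at most $(v\|c\|^2)^j\,c^\top A^{k-j}c$. Summing gives \eqref{eq:words}.

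Let $V_0$ be a further standard exponential variable, independent of everything else. As $V_t+V_0$ has density $ve^{-v}$, we have $\Eb[V_t\phi(V_t)]=\Eb\phi(V_t+V_0)$ for every polynomial $\phi$. Together with \eqref{eq:words} and $\sum_tc_tc_t^\top\preceq R\,\mathrm{Id}$, this gives
\[
 \Eb\tr A^{k+1}=\sum_t\Eb\bigl[V_t\,c_t^\top A^kc_t\bigr]
 =\sum_t\Eb\,c_t^\top(A+V_0c_tc_t^\top)^kc_t
 \le R\,\Eb\tr(A+rV_0\,\mathrm{Id})^k .
\]
Now \eqref{eq:ind} is clear for $k=0$. If it holds for all exponents up to $k$, the binomial formula bounds the right-hand side by $nR\,\Eb(\Gamma+rV_0)^k$. This equals $n\,\Eb\Gamma^{k+1}$, because $\Gamma+rV_0$ is a gamma variable with shape $R/r+1$ and scale $r$.
\end{proof}

\end{document}
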